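# Near-optimal metrology of low-rank mixed states with single-qubit measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive single-qubit measurements come within a factor $4n$ of the multi-parameter quantum Cramér–Rao bound for every pure state of $n$ qubits. No such guarantee holds for general mixed states, which can hide information from all local measurements. We prove that this obstruction disappears at bounded rank. For every state of rank $r$ with smallest nonzero eigenvalue $\lambda$, one randomized adaptive single-qubit measurement attains the bound up to a factor $n^{\mathrm{poly}(r)}/\lambda$, for any number of parameters. The dependence on $\lambda$ is optimal. The proof rests on a new theorem about state discrimination: single-qubit measurements recover an $n^{-\mathrm{poly}(r)}$ fraction of the trace distance between any two states of rank $r$. Earlier general bounds decay exponentially in $n$. We also show that every state of bounded rank can be certified against arbitrary alternatives with quasi-polynomially many single-qubit measurements.

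---

*Introduction.—* The quantum Cramér–Rao bound (CRB) limits how precisely parameters encoded in a quantum state can be estimated. Measurements that approach it usually entangle all qubits of the probe, whereas many sensors can only be read out one qubit at a time. Mao, Chen, Huang, Preskill and Zhou [1] showed that this restriction is mild for pure probes. Drawing on results in state certification [2–4], they proved that adaptive single-qubit measurements attain the CRB of any $n$-qubit pure state within a factor $4n$.

A probe that has lost a qubit or interacted with its environment is mixed, and mixed states are the first problem left open in Ref. [1]. They face an obstruction known as data hiding [5,6]: two orthogonal mixed states can be exponentially hard to tell apart by local operations and classical communication. The standard hiding states have exponentially large rank. This leads to the question studied here:

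> *Do single-qubit measurements remain near-optimal for every mixed state of low rank?*

As in Ref. [1], near-optimal means that the overhead in the number of copies is polynomial in $n$.

We prove that the answer is yes at every fixed rank. No randomness or structure is assumed of the state, and the number of parameters may be exponential in $n$. Along the way we show that bounded-rank states cannot hide data, and that each of them can be certified by single-qubit measurements.

Earlier worst-case guarantees for such measurements essentially require a pure state. Two orthogonal pure states can be distinguished perfectly [7]. The single-parameter CRB is attainable for pure states and for mixtures of two fixed orthogonal pure states [8]. A pure target can be certified from $O(n)$ copies [3]. For an arbitrary difference of states $Z$, the best published bounds we know on the bias are $18^{-n/2}\|Z\|_2$ for local measurements and $2^{1-n/2}\|Z\|_2$ for separable ones [6]. These are exponentially small even for states of rank two. Existing near-optimal protocols for low-rank mixed states use entangling operations: global Clifford circuits [9], logarithmic-depth circuits [10], or joint operations on many copies [11].

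*Quantum metrology.—* Let $\rho(\theta)$ be a differentiable family of $n$-qubit states, and let $\theta^0$ be a known interior point near the true parameter. For a direction $v$ in parameter space, put $X=\sum_i v_i\partial_i\rho(\theta^0)$ and $\rho=\rho(\theta^0)$. The classical Fisher information (CFI) matrix $I$ of a POVM $\mathcal M=\{M_x\}$ and the quantum Fisher information (QFI) matrix $J$ are given by

$$
v^TI(\mathcal M)v=\sum_{x:\,\operatorname{Tr}\rho M_x>0}\frac{(\operatorname{Tr}XM_x)^2}{\operatorname{Tr}\rho M_x},\qquad v^TJv=\operatorname{Tr}\rho L^2, \tag{1}
$$

where $L$ is Hermitian and $X=(L\rho+\rho L)/2$. One always has $I\preceq J$ [12]. We say that $\mathcal M$ has *overhead* $K$ if $I(\mathcal M)\succeq J/K$. When $J$ is invertible, this gives a locally unbiased estimator whose mean squared error matrix is at most $KJ^{-1}$.

Our measurements are decision-tree (DT) measurements. Each qubit is measured once, projectively. The choice of the next qubit and of its basis may depend on earlier outcomes from the same copy. The tree may be drawn at random.

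*Relation to state discrimination.—* The pure-state protocols use the two real degrees of freedom of a qubit basis to keep conditional states balanced. Keeping an $r$-dimensional space undistorted would take $r^2-1$ conditions, which is too many already for $r=2$. We therefore accept a loss and control how often it occurs.

For an operator $Z$ and an outcome $x$ on some of the qubits, let $Z_x=\langle x|Z|x\rangle$ be the operator left on the others.

**Lemma 1 (Informal).** *If $Z$ has rank $r$, then a fraction $1/(4r)$ of the qubits can be measured one at a time so that $\sum_x\|Z_x\|_1\ge c_r\|Z\|_1$. The constant $c_r>0$ depends only on $r$.*

To see the idea, factor $Z=ab^\dagger$ and view $a$ and $b$ as two pure states of the qubits and an $r$-dimensional reference. Then $Z_x$ is large when two conditions hold. The outcome $x$ must be likely under both states, and the two reference states it leaves behind must overlap. Balancing the outcome probabilities secures the first condition.

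For the second, cut the qubits into $4r$ blocks and imagine measuring them in turn. The purity of the reference is bounded, so it cannot rise much at every block. Hence some block reveals little about the reference, in any basis, once a coarse record of the earlier blocks is given. This conditioning argument is borrowed from the theory of quantum Darwinism [13,14] and from correlation rounding [15].

The protocol measures only that block. The record of the earlier blocks is never taken. It enters the analysis as a pair of projectors, one on each side of $Z_x$, and projectors can only lower the trace norm. The loss is governed by the number of coarse records, which does not depend on $n$.

*Protocols.—* The operators $Z_x$ again have rank at most $r$. Lemma 1 can thus be repeated, and all qubits are measured after $O(r\log n)$ rounds.

**Theorem 2 (Discrimination; informal).** *For any two $n$-qubit states $\rho_0,\rho_1$ of rank at most $r$, some DT measurement has outcome distributions satisfying*

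$$
\|p_0-p_1\|_1\ge(2n)^{-O(r^3\log 2r)}\,\|\rho_0-\rho_1\|_1. \tag{2}
$$

The formal version is Theorem S5 in Appendix B. A derivative of a rank-$r$ state has rank at most $2r$, so that theorem already handles one parameter. The main result handles all parameters with a single measurement.

**Theorem 3 (Metrology; informal).** *Let $\rho$ have rank $r$ and smallest nonzero eigenvalue $\lambda$. There is a randomized DT measurement $\mathcal M$, depending only on $\rho$, such that every family passing through $\rho$ satisfies*

$$
I(\mathcal M)\succeq\lambda\,(2n)^{-O(r^3\log 2r)}\,J. \tag{3}
$$

See Theorem S7 in Appendix C. The proof uses the discrimination theorem twice. The parts of all derivatives that leave the support of $\rho$ stack into one rectangular operator of rank at most $r$, and the first use gives a tree that preserves it. Along this tree, each qubit exposes only $O(r^2)$ parameter directions. The second use reads out one of them.

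In certification the lab state is unknown and may have any rank. An induction on the number of negative eigenvalues of $\rho_{\rm lab}-\rho$ reduces this task to Lemma 1 as well.

**Theorem 4 (Certification; informal).** *For fixed $r$, any known state of rank $r$ can be distinguished from all states at trace distance at least $\epsilon$ by DT measurements on $(2n)^{O(\log 2n)}/\epsilon^4$ copies.*

See Theorem S9 in Appendix D.

*Examples and limitations.—* Theorem 3 covers a pure probe after the loss of $\ell$ qubits, for which $r\le2^\ell$. Its formal version also covers full-rank states $(1-p)|\psi(\theta)\rangle\langle\psi(\theta)|+p\,\omega$ with any known, parameter-independent background $\omega$. In that case $r=1$ and $\lambda=1-p$.

The factor $1/\lambda$ in the overhead is necessary. The following two-qubit example is adapted from Tsang's analysis of weak thermal light [16]. For $\lambda\le1/2$, take

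$$
\rho(\theta)=(1-\lambda)|00\rangle\langle00|+\lambda|\chi_\theta\rangle\langle\chi_\theta|,\qquad|\chi_\theta\rangle=\cos\theta|01\rangle+\sin\theta|10\rangle .
$$

At $\theta=0$ the QFI is $4\lambda$. Refine any separable POVM into unnormalized product vectors $|a\rangle|b\rangle$, which can only raise its CFI. Each outcome has $p\ge(1-\lambda)|a_0b_0|^2$ and $|\partial p|\le2\lambda|a_0b_0a_1b_1|$. Since $\sum|a_1b_1|^2=1$, the CFI is at most $4\lambda^2/(1-\lambda)$. The overhead is therefore at least $(1-\lambda)/\lambda$.

Some restriction on the rank is necessary too. For the family of all states on an $r$-dimensional subspace, with $r\ge2$, the Gill–Massar inequality $\operatorname{Tr}(J^{-1}I)\le r-1$ [17] forces an overhead of at least $r+1$ on every single-copy measurement.

*Summary and outlook.—* Single-qubit measurements discriminate and estimate all bounded-rank states with polynomial overhead, and certify them with quasi-polynomial overhead. These are statements about sample complexity. The exponents are large, and we give no efficient classical algorithm for finding the trees.

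Several questions remain. We do not know whether the exponent of $n$ must grow with $r$, or whether Eq. (2) needs to depend on $n$ at all. Our bounds are not polynomial when the rank grows with $n$. It is also open whether Theorem 4 can be made polynomial.

---

## Appendix A: Preliminaries on decision trees

All spaces are finite-dimensional. We write $\|\cdot\|_p$ for the Schatten norms and $P^\perp=\mathbb I-P$. Identity tensor factors are omitted.

**Definition S1 (Decision tree).** Let $A$ be a set of qubits. A decision tree of depth $k\le|A|$ on $A$ is a complete binary tree of depth $k$. Each internal node names a qubit of $A$ not named by any ancestor, together with an orthonormal basis $\{|e_0\rangle,|e_1\rangle\}$ of that qubit. A node $x$ is identified with the product vector $|x\rangle$ of the outcomes leading to it, and its children are $x0$ and $x1$. When $k=|A|$, the leaves form an orthonormal basis of $\mathcal H_A$, called a DT basis.

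We consider linear maps $Z:\mathcal H_A\otimes\mathcal K'\to\mathcal H_A\otimes\mathcal K$, where the *spectator* spaces $\mathcal K,\mathcal K'$ are not measured. Put $Z_x=\langle x|Z|x\rangle$. For a vector $u\in\mathcal H_A\otimes\mathcal K$, or a map $u$ from $\mathbb C^r$ to that space, put $u_x=\langle x|u$. Define

$$
N_k^A(Z)=\max_{\mathcal T}\sum_{x\text{ leaf of }\mathcal T}\|Z_x\|_1, \tag{A1}
$$

where $\mathcal T$ ranges over trees of depth $k$ on $A$. We write $N(Z)$ when all remaining qubits are measured.

Each $N_k^A$ is a seminorm. We use four elementary properties.

- *Pinching.* We have $\|Z_{x0}\|_1+\|Z_{x1}\|_1\le\|Z_x\|_1$. Hence $N_k^A(Z)$ is nonincreasing in $k$ and is at most $\|Z\|_1$.
- *Restriction.* If $A'\subseteq A$, then $N_k^{A'}(Z)\le N_k^A(Z)$, where $A\setminus A'$ joins the spectators.
- *Grafting.* Let $x$ run over the depth-$j$ nodes of a tree on $A$, and let $A(x)\subseteq A$ consist of qubits unmeasured at $x$. Then $\sum_xN_k^{A(x)}(Z_x)\le N_{j+k}^A(Z)$.
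- *Filtering.* If $E$ and $F$ are contractions acting only on spectators, then $N_k^A(EZF)\le N_k^A(Z)$.

We also use the standard volume bound: any subset of the unit ball of $\mathbb R^D$ contains a $\delta$-net of at most $(1+2/\delta)^D$ points.

The first lemma is a special case of the constructions in Refs. [3,7,8].

**Lemma S2 (Balancing).** *For any two states $\omega,\omega'$ on a set of qubits, some DT basis satisfies $\langle x|\omega|x\rangle=\langle x|\omega'|x\rangle$ at every leaf.*

*Proof.* Suppose $(\omega-\omega')_x$ is traceless, as it is at the root. Its partial trace onto the next qubit has the form $\vec b\cdot\vec\sigma$. Measuring along an axis perpendicular to $\vec b$ leaves both children traceless. ∎

**Lemma S3 (Iteration).** *Let $\mathcal F$ be a class of operators closed under $Z\mapsto Z_x$. Let $n,t\ge1$ be integers and $0<c\le1/5$. Suppose $N_k^A(Z)\ge c\|Z\|_1$ whenever $Z\in\mathcal F$, $k\ge1$ and $tk\le|A|\le n$. Then every $Z\in\mathcal F$ on at most $n$ qubits satisfies $N(Z)\ge c^{1+2t\ln n}\|Z\|_1$.*

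*Proof.* We first show that $N_1^A(Z)\ge\|Z\|_1/5$ for every $Z$. Expand $Z=\sum_{i=0}^3\sigma_i\otimes Z^{(i)}$ in the Pauli basis of one qubit. For $i=1,2,3$, pinching in the eigenbasis of $\sigma_i$ gives $D_i=\sigma_0\otimes Z^{(0)}+\sigma_i\otimes Z^{(i)}$, so $\|D_i\|_1\le N_1^A(Z)$. A second pinching gives the same bound for $\sigma_0\otimes Z^{(0)}$. The claim follows from $Z=D_1+D_2+D_3-2\sigma_0\otimes Z^{(0)}$.

With $m$ qubits left, we can therefore measure $\max(1,\lfloor m/t\rfloor)\ge m/(2t)$ of them and keep a fraction $c$ of the trace norm. After $s$ such rounds at most $ne^{-s/2t}$ qubits remain. So at most $1+2t\ln n$ rounds are needed, and grafting joins them into one tree. ∎

**Lemma S4 (Conditional subspaces).** *Let $S\subseteq\mathcal H_A\otimes\mathcal K$ have dimension at most $r$, and let $P^{(x)}$ project onto $\langle x|S$. At each internal node,*

$$
Q^{(x)}=\sum_{b=0,1}|e_b\rangle\langle e_b|\otimes P^{(xb)}-P^{(x)} \tag{A2}
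$$

*is a projector of rank at most $r$, and $Q^{(x)}P^{(x)}=0$.*

*Proof.* The sum over $b$ is a projector whose range contains $\langle x|S$. Each $P^{(xb)}$ has rank at most that of $P^{(x)}$, so $\operatorname{rank}Q^{(x)}\le\operatorname{rank}P^{(x)}\le r$. ∎

## Appendix B: Discrimination protocol

### 1. Results and remarks

Define

$$
c_r=\frac{1}{2r}\,(1+4\sqrt r)^{-r^2},\qquad\gamma_r=c_r^{\,1+8r\ln n}=(2n)^{-O(r^3\log2r)}. \tag{B1}
$$

**Theorem S5 (No data hiding at bounded rank).** *Every operator $Z$ of rank at most $r$ on at most $n$ qubits, with arbitrary spectators, satisfies $N(Z)\ge\gamma_r\|Z\|_1$.*

Theorem 2 is the case $Z=\rho_0-\rho_1$, with $2r$ in place of $r$. The operator $Z$ need not be Hermitian or square, and Appendices C and D rely on this freedom.

### 2. Performance guarantee

Theorem S5 follows from Lemma S3 with $t=4r$ and $c=c_r\le1/10$, together with the following formal version of Lemma 1.

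**Lemma S6 (One round).** *If $\operatorname{rank}Z\le r$ and $|A|\ge4rk$, then $N_k^A(Z)\ge c_r\|Z\|_1$.*

*Proof.* Normalize $\|Z\|_1=1$. The singular value decomposition gives $Z=ab^\dagger$, where $a$ and $b$ have domain $\mathbb C^r$ and $a^\dagger a=b^\dagger b=\Lambda$ is a density matrix. For a projector $E$ on the qubits, put $\alpha(E)=a^\dagger Ea$ and $\beta(E)=b^\dagger Eb$.

For a positive semidefinite $r\times r$ matrix $G$, let $f(G)=\operatorname{Tr}G^2/\operatorname{Tr}G$, with $f(0)=0$. If density matrices $\tau_i$ have weights $p_i\ge0$ and weighted mean $\bar\tau$, then

$$
\sum_if(p_i\tau_i)-f\Big(\sum_ip_i\tau_i\Big)=\sum_ip_i\|\tau_i-\bar\tau\|_2^2\ge0. \tag{B2}
$$

Below, terms of weight zero are dropped from all sums.

**Choice of block.—** Take disjoint sets $B_1,\dots,B_{4r}\subseteq A$ of $k$ qubits each. Define

$$
\pi_j=\max_{\{|z\rangle\}}\sum_zf\big(\alpha(|z\rangle\langle z|)\big),
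$$

where the maximum is over all orthonormal bases of the qubits in $B_1\cup\dots\cup B_j$. In particular $\pi_0=f(\Lambda)$. Define $\pi'_j$ in the same way from $\beta$. All these numbers lie in $[0,1]$, so some $j\in\{1,\dots,4r\}$ satisfies

$$
(\pi_j-\pi_{j-1})+(\pi'_j-\pi'_{j-1})\le\frac1{2r}. \tag{B3}
$$

Fix this $j$.

**Coarse records.—** Partition the $r\times r$ density matrices into at most $M=(1+4\sqrt r)^{r^2}$ cells, each contained in a Hilbert–Schmidt ball of radius $1/(2\sqrt r)$. Take a basis $\{|z\rangle\}$ attaining $\pi_{j-1}$. Assign each $z$ to the cell containing the normalized matrix $\alpha(|z\rangle\langle z|)$, or to any cell if that matrix is zero.

For a cell $C$, let $E_C$ be the sum of the $|z\rangle\langle z|$ assigned to it. Write $\alpha(E_C)=p_C\tau_C$ with $\tau_C$ a density matrix. The variance within a cell is at most the squared radius, so Eq. (B2) gives

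$$
\sum_Cf(\alpha(E_C))\ge\pi_{j-1}-\frac1{4r}. \tag{B4}
$$

For an orthonormal basis $\{|x\rangle\}$ of $B_j$, write $\alpha(E_C\otimes|x\rangle\langle x|)=p_C\,p(x|C)\,\tau_C(x)$ with $\tau_C(x)$ a density matrix. Set

$$
v_C=\max_{\{|x\rangle\}}\sum_xp(x|C)\,\|\tau_C(x)-\tau_C\|_2^2 .
$$

Pair each $|z\rangle$ with the vectors of the maximizing basis for its cell. The products $|z\rangle|x\rangle$ form an orthonormal basis of the first $j$ blocks. Applying Eq. (B2) twice,

$$
\pi_j\ge\sum_{C,x}f\big(\alpha(E_C\otimes|x\rangle\langle x|)\big)=\sum_Cf(\alpha(E_C))+\sum_Cp_Cv_C .
$$

With Eq. (B4), this gives $\sum_Cp_Cv_C\le\pi_j-\pi_{j-1}+1/(4r)$.

The same construction for $\beta$ gives projectors $F_D$ and quantities $q_D$, $\tau'_D$, $q(x|D)$, $\tau'_D(x)$, $v'_D$. By Eq. (B3),

$$
\sum_Cp_Cv_C+\sum_Dq_Dv'_D\le\frac1r. \tag{B5}
$$

**Balanced measurement.—** Fix cells $C,D$ with $p_Cq_D>0$. The distributions $p(\cdot|C)$ and $q(\cdot|D)$ come from two states on $B_j$, namely the marginals of $E_Caa^\dagger E_C/p_C$ and $F_Dbb^\dagger F_D/q_D$. By Lemma S2, some DT basis of $B_j$ makes them equal. Call the common distribution $m(x)$.

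The projectors $E_C$ and $F_D$ do not act on $B_j$. Hence

$$
\|Z_x\|_1\ge\|E_CZ_xF_D\|_2=\sqrt{p_Cq_D}\;m(x)\sqrt{\operatorname{Tr}[\tau_C(x)\tau'_D(x)]}.
$$

The last trace lies in $[0,1]$, so dropping its square root preserves the inequality. Under $m$, the matrices $\tau_C(x)$ and $\tau'_D(x)$ have means $\tau_C$ and $\tau'_D$. By Cauchy–Schwarz, their covariance is at least $-\sqrt{v_Cv'_D}\ge-(v_C+v'_D)/2$. Summing over $x$ gives

$$
N_k^A(Z)\ge\sqrt{p_Cq_D}\,\Big(\operatorname{Tr}[\tau_C\tau'_D]-\frac{v_C+v'_D}{2}\Big). \tag{B6}
$$

Multiply Eq. (B6) by $\sqrt{p_Cq_D}$ and sum over $C$ and $D$. We have $\sum_{C,D}\sqrt{p_Cq_D}\le M$ and $\sum_Cp_C\tau_C=\sum_Dq_D\tau'_D=\Lambda$. Using Eq. (B5) and $\operatorname{Tr}\Lambda^2\ge1/r$,

$$
M\,N_k^A(Z)\ge\operatorname{Tr}\Lambda^2-\frac1{2r}\ge\frac1{2r}.\qquad∎
$$

## Appendix C: Metrology protocol

### 1. Results and remarks

**Theorem S7 (Mixed-state metrology with single-qubit measurements).** *Let $\rho$ be an $n$-qubit state and $P$ a rank-$r$ projector with $\rho\succeq\lambda P$, where $\lambda>0$. There is a finite random mixture $\mathcal M$ of DT bases, depending only on $\rho$ and $P$, with the following property. For every differentiable family with $\rho(\theta^0)=\rho$ and $P^\perp\partial_i\rho(\theta^0)P^\perp=0$ for all $i$,*

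$$
I(\mathcal M)\succeq\frac{\lambda\,\gamma_{2r}^4}{24\,r^3n^2}\,J\qquad\text{at }\theta^0. \tag{C1}
$$

If $P$ is the support projector of $\rho$, the condition on the derivatives is automatic. Indeed, $P^\perp\rho(\theta)P^\perp$ is positive semidefinite and vanishes at the interior point $\theta^0$, so its derivatives vanish there. This gives Theorem 3. For a pure signal on a fixed background, take $P=|\psi(\theta^0)\rangle\langle\psi(\theta^0)|$.

### 2. Performance guarantee

Write $\gamma=\gamma_{2r}$. Let $\mathcal V$ be the real space of Hermitian operators $X$ with $P^\perp XP^\perp=0$. Each $X\in\mathcal V$ equals $PX+P^\perp XP$, so it has rank at most $2r$.

We first find a tree that works on average over any given list of directions. The telescoping sum in the proof follows the hybrid argument of Ref. [3].

**Lemma S8 (Many directions at once).** *For $X_1,\dots,X_m\in\mathcal V$, define $\mathbf X=\sum_lX_l\otimes|l\rangle:\mathcal H\to\mathcal H\otimes\mathbb C^m$. Then*

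$$
N(\mathbf X)^2\ge\kappa\,\|\mathbf X\|_2^2,\qquad\kappa=\frac{\gamma^4}{6r^3n^2}.
$$

*Proof.* **Small corners.—** Let $x$ be an internal node of a tree of depth $n$. Let $Q,Q'$ be projectors of rank at most $r$ on the unmeasured qubits. We claim that

$$
\|Q\mathbf X_xQ'\|_2\le\frac{\sqrt2\,r}{\gamma}\,N(\mathbf X_x). \tag{C2}
$$

For $\xi\in\mathbb R^m$, put $X^\xi=\sum_l\xi_lX_l\in\mathcal V$. The real-linear map $\xi\mapsto QX^\xi_xQ'$ has rank at most $2r^2$ and Hilbert–Schmidt norm $\|Q\mathbf X_xQ'\|_2$. So some unit vector $\xi$ satisfies $\|QX^\xi_xQ'\|_2\ge\|Q\mathbf X_xQ'\|_2/(\sqrt2\,r)$. Filtering with $\langle\xi|$ and applying Theorem S5,

$$
N(\mathbf X_x)\ge N(X^\xi_x)\ge\gamma\|X^\xi_x\|_1\ge\gamma\|QX^\xi_xQ'\|_2 .
$$

This proves Eq. (C2).

**Directions leaving the support.—** The map $\mathbf Z=P^\perp\mathbf XP$ has rank at most $r$, whatever the value of $m$. By Theorem S5, some tree of depth $n$ satisfies

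$$
\sum_{x\text{ leaf}}\|\mathbf Z_x\|_1\ge\gamma\|\mathbf Z\|_1\ge\gamma\|\mathbf Z\|_2. \tag{C3}
$$

Apply Lemma S4 to this tree, with $S$ the range of $P$. If $w$ is orthogonal to $\langle x|S$, then $P(|x\rangle\otimes w)=0$. Hence $\mathbf Z_x=\mathbf Z_xP^{(x)}$. Also $\mathbf X=P\mathbf X+\mathbf Z$, and $Q^{(x)}$ annihilates the range of $(P\mathbf X)_x$. Therefore

$$
Q^{(x)}\mathbf Z_x=Q^{(x)}\mathbf X_xP^{(x)}. \tag{C4}
$$

Put $h(x)=\|P^{(x)}\mathbf Z_x\|_1$. It vanishes at the root. At a leaf, $P^{(x)}$ is the scalar $0$ or $1$, so $\mathbf Z_x=\mathbf Z_xP^{(x)}$ gives $h(x)=\|\mathbf Z_x\|_1$.

At an internal node, Eq. (A2) shows that the operators $P^{(xb)}\mathbf Z_{xb}$ are the two diagonal blocks of $(P^{(x)}+Q^{(x)})\mathbf Z_x$. By pinching,

$$
h(x0)+h(x1)\le h(x)+\|Q^{(x)}\mathbf Z_x\|_1 .
$$

Sum this over all internal nodes. The operator in Eq. (C4) has rank at most $r$, so Eqs. (C2)–(C4) give

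$$
\gamma\|\mathbf Z\|_2\le\sqrt r\sum_{x\text{ internal}}\|Q^{(x)}\mathbf X_xP^{(x)}\|_2\le\frac{\sqrt2\,r^{3/2}}{\gamma}\sum_{x\text{ internal}}N(\mathbf X_x)\le\frac{\sqrt2\,r^{3/2}n}{\gamma}N(\mathbf X).
$$

The last step is grafting, applied at each of the $n$ depths.

Finally, Eq. (C2) at the root bounds $\|P\mathbf XP\|_2$. Since the $X_l$ are Hermitian,

$$
\|\mathbf X\|_2^2=\|P\mathbf XP\|_2^2+2\|\mathbf Z\|_2^2\le\Big(\frac{2r^2}{\gamma^2}+\frac{4r^3n^2}{\gamma^4}\Big)N(\mathbf X)^2\le\frac{N(\mathbf X)^2}{\kappa}.\qquad∎
$$

*Proof of Theorem S7.* **Classical Fisher information.—** Give $\mathcal V$ the Hilbert–Schmidt inner product. Each DT basis $\mathcal T$ defines a quadratic form on $\mathcal V$,

$$
I_{\mathcal T}(X)=\sum_{x:\,\rho_x>0}\frac{X_x^2}{\rho_x}.
$$

If $\rho_x=0$ at a leaf, then $P|x\rangle=0$, so $X_x=0$ for every $X\in\mathcal V$.

Any positive semidefinite operator $W$ on $\mathcal V$ with unit trace can be written as $\sum_lX_l\langle X_l,\cdot\rangle$ with $\sum_l\|X_l\|_2^2=1$. At a leaf, $\mathbf X_x$ is a vector, and its trace norm is its Euclidean length. For the tree attaining $N(\mathbf X)$, Cauchy–Schwarz and Lemma S8 give

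$$
\operatorname{Tr}(WI_{\mathcal T})=\sum_{x:\,\rho_x>0}\frac{\|\mathbf X_x\|^2}{\rho_x}\ge\Big(\sum_x\|\mathbf X_x\|\Big)^2\ge\kappa. \tag{C5}
$$

We claim that the convex hull of the forms $I_{\mathcal T}$ meets the open convex set $\{I:I\succ(\kappa/2)\mathbb I\}$. Otherwise a hyperplane separates the two sets. Its normal $W$ must be positive semidefinite, and after normalization it satisfies $\operatorname{Tr}(WI_{\mathcal T})\le\kappa/2$ for all $\mathcal T$. This contradicts Eq. (C5).

When the choice of tree is recorded, the CFI of a mixture is the average of the CFIs. So some finite mixture $\mathcal M$ has CFI at least $(\kappa/2)\|X\|_2^2$ in every direction $X\in\mathcal V$.

**Quantum Fisher information.—** Let $X=(L\rho+\rho L)/2\in\mathcal V$, and put $J(X)=\operatorname{Tr}\rho L^2=\operatorname{Tr}XL$. Since $\rho\succeq\lambda P$, we have $\lambda\|PL\|_2^2\le J(X)$. Hence

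$$
J(X)=\operatorname{Tr}\big[X(L-P^\perp LP^\perp)\big]\le\sqrt2\,\|X\|_2\|PL\|_2\le\|X\|_2\sqrt{2J(X)/\lambda}.
$$

Thus $\|X\|_2^2\ge\lambda J(X)/2$. It follows that $I(\mathcal M)\succeq(\kappa\lambda/4)J$, which is Eq. (C1). ∎

## Appendix D: Certification protocol

### 1. Results and remarks

**Theorem S9 (Mixed-state certification with single-qubit measurements).** *There is $K=\exp\!\big(2^{O(r\log2r)}\log^22n\big)$ with the following properties.*

1. *Every Hermitian $n$-qubit operator $X$ with at most $r$ negative eigenvalues satisfies $N(X)\ge\|X\|_1/K$.*
2. *For every state $\rho$ of rank $r$ and every $\epsilon\in(0,2]$, there is a test that applies randomized DT measurements to $O(K^2r^5\log(2r)/\epsilon^4)$ copies of an arbitrary state $\rho_{\rm lab}$. With probability at least $0.99$, it accepts if $\rho_{\rm lab}=\rho$ and rejects if $\|\rho_{\rm lab}-\rho\|_1\ge\epsilon$.*

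Eigenvalues are counted with multiplicity, and the positive part of $X$ may have any rank. The test is adaptive within a copy but not across copies. For $r=1$, the bound of Ref. [3] is better.

### 2. Performance guarantee

**Lemma S10 (One round with few negative eigenvalues).** *There are constants $C_0=0$ and $C_r=2^{O(r\log2r)}$ such that the following holds. If $X$ is Hermitian with at most $r$ negative eigenvalues, $k\ge1$ and $|A|\ge(4r+3)k$, then*

$$
N_k^A(X)\ge(2k)^{-C_r}\|X\|_1 .
$$

*Proof.* We use induction on $r$. For $r=0$, the claim follows from $N_k^A(X)\ge|\operatorname{Tr}X|$.

Let $r\ge1$, and put $\Gamma=(2k)^{C_{r-1}}$. Write $X=X_+-uu^\dagger$, where $X_+\succeq0$, the map $u$ has domain $\mathbb C^r$, and $X_+u=0$. Let $\mu(X)=\|X_+\|_\infty$. The main step is to prove that, whenever $|A|\ge(4r+2)k$,

$$
\mu(X)\le D\,N_k^A(X)^{s}\,\|X\|_1^{1-s},\qquad s=\frac1{6r+6},\quad D=\Big(\frac{1200\,\Gamma}{c_r^2}\Big)^{1/3}. \tag{D1}
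$$

Normalize $\|X\|_1=1$, and assume $\mu=\mu(X)>0$. Set

$$
\nu=N_k^A(X),\qquad\delta=\frac{c_r^2\mu^3}{400\,\Gamma},\qquad M=(3/\delta)^{2r}.
$$

We will derive a contradiction from the assumption $M\nu\le\delta^2$. This shows $\nu\ge(\delta/3)^{2r+2}$, which rearranges to Eq. (D1).

Choose disjoint sets $B_1,B_2,A'\subseteq A$ of sizes $k$, $k$ and $4rk$. Let $\phi$ be a top eigenvector of $X$ with $\|\phi\|^2=\mu$. Then $u^\dagger\phi=0$ and $X\succeq\phi\phi^\dagger-uu^\dagger$.

For any DT basis of $B_1$ or of $B_2$, we have $\phi_x\phi_x^\dagger\preceq TT^\dagger$, where $T$ is the block row $\big(u_x,\ \|X_x\|_1^{1/2}\,\mathbb I\big)$. So $\phi_x$ is the image under $T$ of a vector of length at most one. That is,

$$
\phi_x=u_xw(x)+y(x),\qquad\|w(x)\|\le1,\qquad\sum_x\|y(x)\|^2\le\nu. \tag{D2}
$$

**Lowering the rank of $u$.—** Apply Eq. (D2) to the computational basis of $B_1$. Take a $\delta$-net $\{w_C\}$ of the unit ball of $\mathbb C^r$ with at most $M$ points. Assign each outcome $z$ to a net point within $\delta$ of $w(z)$, and let $E_C$ project onto the outcomes assigned to $w_C$. Put $p_C=\|E_Cu\|_2^2$, so that $\sum_Cp_C\le1$.

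Fix $C$, and put $\chi=\phi-uw_C$. Then

$$
\|\chi\|^2\ge\mu,\qquad\|E_C\chi\|\le\sqrt\nu+\delta\sqrt{p_C}. \tag{D3}
$$

Apply Lemma S2 to the normalized marginals of $E_Cuu^\dagger E_C$ and $\chi\chi^\dagger$ on $B_2$. It gives a DT basis of $B_2$ with

$$
\|E_Cu_x\|_2^2\le\frac{p_C}{\mu}\|\chi_x\|^2. \tag{D4}
$$

If $p_C=0$, any DT basis has this property.

In this basis, Eq. (D2) gives $\chi_x=u_xd(x)+y(x)$ with $d(x)=w(x)-w_C$. Choose unit vectors $\hat d(x)$ with $d(x)=\|d(x)\|\,\hat d(x)$. For the outcomes with large $d(x)$, Eq. (D3) gives

$$
\sum_{\|d(x)\|^2\ge\delta}\|E_Cu_x\hat d(x)\|^2\le\frac{(2\sqrt\nu+\delta\sqrt{p_C})^2}{\delta}\le\frac{8\nu}{\delta}+2\delta p_C .
$$

For the other outcomes, Eq. (D4) gives

$$
\sum_{\|d(x)\|^2<\delta}\|E_Cu_x\hat d(x)\|^2\le\frac{p_C}{\mu}(2\delta+2\nu).
$$

Since $M\nu\le\delta^2$ and $\mu\le1$, the total over all pairs $(C,x)$ is at most $14\delta/\mu$.

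Now take a $\delta$-net $\{v_i\}$ of the unit sphere of $\mathbb C^r$ with at most $M$ points. Assign each pair $(C,x)$ to a point $v_i$ within $\delta$ of its vector $\hat d(x)$. Let $F_i$ be the sum of the projectors $E_C\otimes|x\rangle\langle x|$ assigned to $v_i$. The $F_i$ are orthogonal projectors on $B_1\cup B_2$ that sum to $\mathbb I$. The numbers $\eta_i=\|F_iuv_i\|^2$ satisfy

$$
\sum_i\eta_i\le\frac{28\delta}{\mu}+2\delta^2\le\frac{30\delta}{\mu}. \tag{D5}
$$

By filtering and restriction, $N_k^{A'}(F_iXF_j)\le\nu$ for all $i,j$.

**Diagonal blocks.—** The operator

$$
Y_i=F_iX_+F_i-F_iu(\mathbb I-v_iv_i^\dagger)u^\dagger F_i
$$

has at most $r-1$ negative eigenvalues, and $\|Y_i-F_iXF_i\|_1=\eta_i$. The induction hypothesis applies on $A'$, because $4r\ge4(r-1)+3$. Hence

$$
\zeta_i:=\|F_iXF_i\|_1\le\eta_i+\Gamma N_k^{A'}(Y_i)\le\eta_i+\Gamma(\nu+\eta_i).
$$

By Eq. (D5), $\sum_i\zeta_i\le61\,\Gamma\delta/\mu$.

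**Off-diagonal blocks.—** Let $\Pi_i$ project onto the range of $F_iu$, and put $R_i=F_i-\Pi_i$. Then $R_i$ is a projector with $R_iu=0$, so $\operatorname{Tr}R_iX_+=\operatorname{Tr}R_iX\le\zeta_i$. Put $m_j=\operatorname{Tr}F_jX_+$, so that $\sum_jm_j\le1$. Cauchy–Schwarz gives

$$
\|R_iXF_j\|_1=\|R_iX_+F_j\|_1\le\sqrt{\zeta_im_j}.
$$

Thus $F_iXF_j$ is within $\sqrt{\zeta_im_j}$, in trace norm, of the operator $\Pi_iXF_j$, whose rank is at most $r$. Applying Lemma S6 to that operator on $A'$ gives, for all $i,j$,

$$
\|F_iXF_j\|_2\le\|F_iXF_j\|_1\le\frac{\nu+2\sqrt{\zeta_im_j}}{c_r}.
$$

We have $\|X\|_2^2=\sum_{i,j}\|F_iXF_j\|_2^2$. By Minkowski's inequality,

$$
\mu\le\|X\|_2\le\frac{M\nu+2\sqrt{\sum_i\zeta_i}}{c_r}\le\frac{17}{c_r}\sqrt{\frac{\Gamma\delta}{\mu}}=\frac{17}{20}\,\mu .
$$

This contradiction proves Eq. (D1).

**From the top eigenvalue to the trace.—** Now let $|A|\ge(4r+3)k$ and $\|X\|_1=1$, and put $\nu=N_k^A(X)\le1$. Measure a set $B_0\subseteq A$ of $k$ qubits in the computational basis. Apply Lemma S4 to this tree, with $S$ the range of $u$.

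The quantity $g(x)=\operatorname{Tr}[(\mathbb I-P^{(x)})X_x]$ equals $\operatorname{Tr}X_+$ at the root. Its sum over the leaves is at most $\nu$. By Eq. (A2),

$$
g(x)-g(x0)-g(x1)=\operatorname{Tr}[Q^{(x)}X_x]\le r\,\mu(X_x).
$$

Each $X_x$ has at most $r$ negative eigenvalues, so Eq. (D1) applies to it on $A\setminus B_0$. At each depth, Hölder's inequality, grafting and pinching give

$$
\sum_x\mu(X_x)\le D\Big(\sum_xN_k^{A\setminus B_0}(X_x)\Big)^{s}\Big(\sum_x\|X_x\|_1\Big)^{1-s}\le D\nu^s .
$$

Summing over the $k$ depths, $\operatorname{Tr}X_+\le rkD\nu^s+\nu$. Since $|\operatorname{Tr}X|\le\nu$,

$$
1=2\operatorname{Tr}X_+-\operatorname{Tr}X\le5rkD\nu^s .
$$

Therefore $\nu\ge(5rkD)^{-(6r+6)}\ge(2k)^{-C_r}$, with $C_r=(2r+2)C_{r-1}+O(r^3\log2r)$. This recursion gives $C_r=2^{O(r\log2r)}$. ∎

*Proof of Theorem S9.* Part 1 follows from Lemmas S10 and S3, with $t=4r+3$ and $c=\min\{1/5,(2n)^{-C_r}\}$.

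For part 2, let $P$ be the support projector of $\rho$. Let $\mathcal C$ be the convex cone of Hermitian operators $X$ with $P^\perp XP^\perp\succeq0$. It contains $\rho_{\rm lab}-\rho$ for every lab state, and its elements have at most $r$ negative eigenvalues.

Let $\mathcal G$ be the convex hull of the operators $\sum_x\pm|x\rangle\langle x|$, over all DT bases and all choices of signs. This set is compact, and $\max_{G\in\mathcal G}\operatorname{Tr}GX=N(X)$. For $G\in\mathcal G$, the number $\operatorname{Tr}G\rho_{\rm lab}$ is the mean of a $\pm1$-valued randomized DT measurement.

Fix a Hermitian $H$ with $\|H\|_\infty\le1$. By part 1, $\max_{G\in\mathcal G}\operatorname{Tr}[(KG-H)X]\ge0$ for every $X\in\mathcal C$. Apply the minimax theorem to $\mathcal G$ and $\{X\in\mathcal C:\|X\|_1\le1\}$. It gives a single $G_H\in\mathcal G$ with

$$
K\operatorname{Tr}G_HX\ge\operatorname{Tr}HX\qquad\text{for all }X\in\mathcal C. \tag{D6}
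$$

Let $H$ range over $P^\perp$ and $\pm H_1,\dots,\pm H_{r^2}$, where the $H_i$ form a Hilbert–Schmidt orthonormal basis of the Hermitian operators supported on the range of $P$. Put $X=\rho_{\rm lab}-\rho$ and $b=\epsilon^2/(16r^{3/2})$. If $\operatorname{Tr}HX\le b$ for all these $H$, then

$$
\|X\|_1\le\|PXP\|_1+\operatorname{Tr}P^\perp\rho_{\rm lab}+2\|P^\perp\rho_{\rm lab}P\|_1\le r^{3/2}b+b+2\sqrt b<\epsilon .
$$

So if $\|X\|_1\ge\epsilon$, Eq. (D6) shows that $\operatorname{Tr}G_HX>b/K$ for one of the $2r^2+1$ choices of $H$.

The test estimates each $\operatorname{Tr}G_HX$ to accuracy $b/(3K)$, using the known value of $\operatorname{Tr}G_H\rho$. It rejects if any estimate exceeds $b/(2K)$. By Hoeffding's inequality and a union bound, $O(K^2b^{-2}\log2r)$ copies per estimate suffice, which gives the stated total. ∎
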